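# Planning from State Importance Alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** In focused classification-based reinforcement learning, a training state carries two annotations: its optimal action, and its *importance*, the value lost by taking the other action. We ask what an agent can do when it is told only the importance, and only up to a factor $1+\delta$. For two-action problems with a generative model and horizon $H=1/(1-\gamma)$, we show that finding a near-optimal action takes $\exp(\delta H)$ queries, up to logarithmic factors in the exponent. Approximate importance thus shortens the planning horizon from $H$ to $\delta H$. In particular, when $\delta=H^{-\alpha}$, the cost is polynomial for every $\alpha>1$ and is $\exp(H^{1-\alpha+o(1)})$ for every $\alpha<1$. The upper bounds hold in all stochastic environments, and the matching lower bound holds even in deterministic ones.

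**Key Words:** reinforcement learning, state importance, planning, rollouts, query complexity.
**Category:** I.2.6 [Artificial Intelligence]: Learning

## 1 Introduction

A teacher can help a student without giving away the answer. A chess coach, for instance, may say that the next move decides the game, or that it hardly matters, and leave the student to find it. Such advice names no action and does not say who is winning. It is therefore not obvious that it can shorten the student's search.

Li, Bulitko and Greiner [Li et al., 2007] formalized how much a decision matters. With two actions, the importance $G^*(s)$ of a state is the difference between its two optimal action values. Their learner receives triples $\langle s,a^*(s),G^*(s)\rangle$, and they show that discarding the importance can be disastrous. We discard the label $a^*(s)$ instead. *Can the agent recover the labels from importance alone, and how accurately must importance be known?* Without advice, computing a label in a large problem takes a number of simulations exponential in the horizon [Kearns et al., 2002].

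Exact importance makes the problem easy, by a short argument. The substance of the question lies in approximate importance. With relative error $\delta$, that argument leaves a bias of order $\delta H$, which no amount of averaging removes. We determine the cost of removing it by other means. If $C$ is the number of queries needed to find an $\epsilon$-optimal action, then for $\epsilon\le1$ and $\delta H\ge45$,

$$\tfrac13\,2^{\delta H/40}\;\le\;C\;\le\;\exp\!\Big(O\big(\delta H\,\log H\,\log^2(H/\epsilon)\big)\Big).$$

When $\delta$ is polynomially smaller than $1/H$, every inverse-polynomial accuracy has polynomial cost. None of these bounds depends on the number of states.

Section 2 fixes notation. Section 3 states the problem, treats exact importance, and discusses earlier work. Section 4 proves the upper and lower bounds, and Section 5 lists what remains open. Table 1 collects the main symbols.

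Table 1: Glossary

| Symbol | Meaning |
|---|---|
| $H$ | horizon, $1/(1-\gamma)$ |
| $g(s,a)$, $G^*(s)$ | gap of an action, importance of a state |
| $\hat G(s)$, $\delta$ | reported importance and its relative error (2) |
| $C(H,\delta,\epsilon)$ | query complexity |
| $Q^\pi_b$ | action values of $\pi$ with bonus $b$ |
| $\tau$, $\Lambda$, $N$ | temperature, soft maximum, soft improvement step (3, 4) |

## 2 Foundations

We consider finite Markov decision processes (MDPs) with state space $\mathcal S$, action space $\mathcal A$ and discount factor $\gamma$. Rewards lie in $[-1,1]$ and have means $\mathcal R(s,a)$. We assume $H=1/(1-\gamma)\ge2$. Unless stated otherwise, $\mathcal A=\{0,1\}$.

Policies may be stochastic. Norms are supremum norms, and inequalities between functions are pointwise. We write

$$(PV)(s,a)=\mathbf E\{V(s')\mid s,a\},\qquad(\pi Q)(s)=\sum_a\pi(a|s)Q(s,a).$$

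The optimal values satisfy $Q^*=\mathcal R+\gamma PV^*$ and $V^*(s)=\max_aQ^*(s,a)$, so $\|Q^*\|\le H$. The *gap* of an action and the *importance* of a state are

$$g(s,a)=V^*(s)-Q^*(s,a),\qquad G^*(s)=|Q^*(s,0)-Q^*(s,1)|\le2H.$$

For a bonus $b:\mathcal S\to\mathbb R$, let $Q^\pi_b$ be the solution of $Q=\mathcal R+\gamma P(b+\pi Q)$. It is the expected discounted return of $\pi$ when a transition $(s,a,r,s')$ pays $r+\gamma b(s')$. Since $V^*=\pi g+\pi Q^*$, we have $Q^*=Q^\pi_{\pi g}$ for every $\pi$. Hence

$$Q^*(s,a)-Q^\pi_b(s,a)=\mathbf E_\pi\Big\{\sum_{t\ge1}\gamma^t(\pi g-b)(s_t)\;\Big|\;s_0=s,\ a_0=a\Big\}.\tag{1}$$

This is a form of the policy-switching theorem of [Li et al., 2007] and the performance-difference lemma of [Kakade and Langford, 2002].

## 3 Importance-guided Reinforcement Learning

### 3.1 Planning with Importance Reports

Let $\delta\in[0,1]$. A *$\delta$-accurate report* is any function $\hat G$ such that

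$$\hat G(s)\le G^*(s)\le(1+\delta)\hat G(s)\quad\text{for all }s.\tag{2}$$

The errors may be adversarial. Two-sided relative error reduces to (2) by rescaling the report.

A planner knows $H$, $\delta$ and $\epsilon$, and is given a state $s_0$ together with $\hat G(s_0)$. A *query* names an action and a state that the planner has already seen. It returns an independently sampled reward and next state $s'$, together with $\hat G(s')$. The planner succeeds if it outputs an action with $g(s_0,a)\le\epsilon$. For $\epsilon<\hat G(s_0)$, this action is the missing label $a^*(s_0)$.

Let $C(H,\delta,\epsilon)$ be the least $n$ for which some planner makes at most $n$ queries and succeeds with probability at least $2/3$, for every finite MDP and every $\delta$-accurate report.

### 3.2 Exact Importance and Random Rollouts

A two-step undiscounted example shows how importance helps. Going left leads to a choice between final rewards 10 and 0. Going right leads to a choice between 7 and 5. Random rollouts value the two directions at 5 and 6, and so prefer the wrong one. The two intermediate states have importance 10 and 2. Adding half of each gives 10 and 7, the optimal values.

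The reason is that a fair coin loses exactly $G^*(s)/2$ at $s$, whichever action is optimal.

**Proposition 1.** *If $4\delta H\le\epsilon\le H$, then $C(H,\delta,\epsilon)=O(H^5\epsilon^{-2}\log(H^2/\epsilon))$.*

*Proof.* Let $\pi$ be uniform and $b=\hat G/2$. Then $0\le\pi g-b\le\delta\,\pi g$. Applying (1) with bonus $b$ and with bonus $0$ gives

$$0\le Q^*-Q^\pi_b\le\delta\,(Q^*-Q^\pi_0)\le2\delta H\le\epsilon/2.$$

Returns are bounded by $2H^2$. By Hoeffding's inequality, $O(H^4/\epsilon^2)$ rollouts of length $O(H\log(H^2/\epsilon))$ estimate both values $Q^\pi_b(s_0,\cdot)$ within $\epsilon/4$, with probability at least $2/3$. The action with the larger estimate then has gap at most $\epsilon$. □

The rest of the paper concerns accuracies below this bias.

### 3.3 Related Work

Sparse sampling [Kearns et al., 2002] plans at a cost that is independent of $|\mathcal S|$ but exponential in the horizon, and that paper shows the exponential to be unavoidable. Later planners adapt to large gaps [Grill et al., 2016, Jonsson et al., 2020], or smooth the maximum to improve the dependence on $\epsilon$ [Grill et al., 2019, Dam, 2026]. They are not told the gaps, and they remain subject to that lower bound. Random rollouts are known to suffice when the problem itself has a short "effective horizon" [Laidlaw et al., 2023]. We place no condition on the problem.

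The closest proposal to ours is that of [Spielberg and Azaria, 2018], in which a trainer supplies the "criticality" of each state and the benefit is shown experimentally. Critical states are defined through the best minus the average action value in [Huang et al., 2018]. Guarantees for advice are known when it predicts the action values themselves [Golowich and Moitra, 2022], or estimates the cost to a goal with small relative error in deterministic search [Dinh et al., 2012]. Both kinds of advice rank the alternatives directly, whereas a report does not. We know of no earlier query bounds for approximate importance.

Our main algorithm uses several existing ideas. Soft policy iteration [Haarnoja et al., 2018] is Newton's method on a smoothed Bellman equation, and converges at rate $\gamma$ globally and quadratically near the solution [Cen et al., 2022, Li et al., 2023]. Anchoring an operator to an earlier estimate goes back to [Browder, 1967, Halpern, 1967], and resembles the shortened-horizon subproblems of [Efroni et al., 2018]. Nested rollouts appear in [Cazenave, 2009]. What we add is the use of the report to cancel all but a $\delta$ fraction of the smoothing bias. Our lower bounds follow the familiar pattern of a planner that almost never sees an informative reward, as in [Weisz et al., 2021]. Here the difficulty is to hide the reward while every importance is almost known.

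## 4 Planning with Approximate Importance

We first convert rounds of policy evaluation into queries. We then give two algorithms, followed by the lower bounds. From now on $\delta>0$.

### 4.1 The Nested-Rollout Lemma

A *$D$-round scheme* constructs functions $Q_0=0,Q_1,\dots,Q_D$ on $\mathcal S\times\mathcal A$. Round $m$ specifies:

- a discount factor at most $\gamma$;
- a policy, whose probabilities at $s$ depend only on $\hat G$ and $Q_0,\dots,Q_{m-1}$ at $s$;
- a payoff for each transition $(s,a,r,s')$, depending only on $a$, $r$ and the same functions at $s$ and $s'$.

The *target* $\bar Q_m(s,a)$ is the expected discounted payoff from $(s,a)$. Given a tolerance $\eta\in(0,1]$, a sequence is *valid* if $\|Q_m-\bar Q_m\|\le\eta$ for each of its rounds.

**Lemma 2.** *Suppose that the payoffs of each round are bounded in absolute value by $B\ge1$ whenever the preceding sequence is valid. Then, with $(|\mathcal A|BDH/\eta)^{O(D)}$ queries, a planner can return numbers that equal $Q_D(s_0,\cdot)$ for some valid sequence, with probability at least $2/3$.*

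*Proof.* The planner evaluates a triple $(m,s,a)$ by averaging $k$ rollouts of length $L=\lceil H\ln(2BH/\eta)\rceil$. It evaluates triples of earlier rounds recursively when they are needed, and caches all results. One evaluation calls at most $2|\mathcal A|DkL$ others. So at most $M=|\mathcal A|(3|\mathcal A|DkL)^D$ triples are evaluated, using at most $MkL$ queries.

Truncation changes a target by at most $BH\gamma^L\le\eta/2$. Choose $k$, polynomial in $|\mathcal A|BDH/\eta$, so that

$$2\exp\big(-k\eta^2/(8B^2H^2)\big)\le1/(3M).$$

Attach to every triple an independent seed containing all the randomness of its rollouts. Define an ideal sequence on the whole state space, one round at a time. For each triple, run its rollouts using the earlier ideal functions. If the average is within $\eta$ of the target, keep it. Otherwise call the triple *bad* and use the target instead. The ideal sequence is valid by construction.

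Fix a triple and condition on all other seeds. This fixes the earlier ideal functions, so by Hoeffding's inequality the triple is bad with probability at most $1/(3M)$. It also fixes whether the planner evaluates the triple, because its seed is unused until that happens. The expected number of bad triples that are evaluated is therefore at most $1/3$. If there are none, induction on $m$ shows that every computed value equals the ideal one. □

### 4.2 Thresholded Rollouts

When $\delta H$ is small, a simple rule improves any estimate: trust the estimate at important states, and flip a coin elsewhere.

**Theorem 3.** *If $\delta H\le1/4$ and $\epsilon\le1$, then $C(H,\delta,\epsilon)\le(H/\epsilon)^{O(D)}$, where*

$$D=\left\lceil\frac{\ln(2H/\epsilon)}{\ln(1/(2\delta H))}\right\rceil.$$

*Proof.* Set $\eta=\epsilon/4$, $e_0=H$ and $e_m=\max\{\epsilon/2,\;2\delta He_{m-1}\}$. Round $m$ has target $Q^\pi_b$, defined as follows.

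- If $\hat G(s)>2e_{m-1}$, then $\pi$ is greedy for $Q_{m-1}$ at $s$, and $b(s)=0$.
- Otherwise, $\pi$ is uniform at $s$, and $b(s)=\hat G(s)/2$.

We claim that $\|Q_m-Q^*\|\le e_m$ in every valid sequence. This holds for $m=0$. Assume it for $m-1$. At a state of the first kind the greedy action is optimal, so $\pi g-b=0$. At a state of the second kind, $0\le\pi g-b\le\delta\hat G/2\le\delta e_{m-1}$. By (1),

$$\|Q_m-Q^*\|\le\delta He_{m-1}+\epsilon/4\le e_m.$$

Since $e_D=\epsilon/2$, the greedy action for $Q_D(s_0,\cdot)$ succeeds. Lemma 2 applies with $B=2H$. □

### 4.3 Annealed Rollouts

For $\delta H>1$, the preceding error bound grows from round to round. We need a method that makes progress in smaller steps. For a temperature $\tau>0$, define

$$(\Lambda Q)(s)=\tau\ln\sum_ae^{Q(s,a)/\tau}.\tag{3}$$

Consider any operator $TQ=\rho+\beta P\Lambda Q$, where $\rho:\mathcal S\times\mathcal A\to\mathbb R$ and $0\le\beta<1$. It is a monotone $\beta$-contraction. Let $Q^\circ$ be its fixed point.

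Given $Q$, let $\pi(a|s)\propto e^{Q(s,a)/\tau}$, and let $\mathcal H_\pi(s)$ be the entropy of $\pi(\cdot|s)$. The *soft improvement* $NQ$ is the solution of

$$NQ=\rho+\beta P(\tau\mathcal H_\pi+\pi NQ).\tag{4}$$

We measure the error of $Q$ by

$$\kappa(Q)=\frac1\tau\left(\|Q^\circ-Q\|+\frac{\|(Q-TQ)_+\|}{1-\beta}\right).\tag{5}$$

One step removes almost one unit of a large error, whatever the discount factor.

**Lemma 4.** *Let $\kappa=\kappa(Q)$. Then $NQ\le TNQ$ and $\|Q^\circ-NQ\|\le\tau(\kappa-1+e^{-\kappa})$.*

*Proof.* By the Gibbs variational inequality, $\tau\mathcal H_\pi+\pi Q'\le\Lambda Q'$ for every $Q'$, with equality at $Q'=Q$. This gives $NQ\le TNQ$, and iterating $T$ gives $NQ\le Q^\circ$.

Rescale so that $\tau=1$. Subtracting a constant from $Q$ changes neither $\pi$ nor $NQ$. After subtracting $\|(Q-TQ)_+\|/(1-\beta)$, we may assume that $Q\le TQ$ and that $X=Q^\circ-Q$ satisfies $0\le X\le\kappa$. Put

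$$Y=\Lambda Q^\circ-\Lambda Q=\ln(\pi e^X)\ge0,\qquad Z=Q^\circ-NQ\ge0.$$

Then $X\ge TQ^\circ-TQ=\beta PY$. Substituting $\mathcal H_\pi=\Lambda Q-\pi Q$ in (4) gives

$$Z=\beta P(Y-\pi X+\pi Z).\tag{6}$$

Let $f(x)=x-e^{-\kappa}(e^x-1)$. This function is concave, vanishes at $0$, and is nondecreasing on $[0,\kappa]$. Since $\pi e^X=e^Y$, we have $Y-\pi X+\pi f(X)=f(Y)$. By Jensen's inequality, with mass $1-\beta$ placed at $0$,

$$\beta P\big(Y-\pi X+\pi f(X)\big)=\beta Pf(Y)\le f(\beta PY)\le f(X).$$

The right side of (6) is a monotone contraction in $Z$. Iterating it from $f(X)$ shows that $Z\le f(X)\le f(\kappa)=\kappa-1+e^{-\kappa}$. □

Ordinarily, smoothing changes the values by as much as order $\tau H$, which forces a low temperature. The report lets us subtract most of this bias in advance. Define

$$c(s)=\tau\ln\big(1+e^{-\hat G(s)/\tau}\big),\qquad UQ=\mathcal R+\gamma P(\Lambda Q-c),\tag{7}$$

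and let $Q_\tau$ be the fixed point of $U$.

**Lemma 5.** $\|Q_\tau-Q^*\|\le\delta H\tau$.

*Proof.* Let $h(x)=\tau\ln(1+e^{-x/\tau})$, so that $\Lambda Q^*=V^*+h(G^*)$ and $c=h(\hat G)$. For $x>0$ we have $|h'(x)|=1/(1+e^{x/\tau})\le\tau/x$. Hence (2) gives $|h(G^*)-h(\hat G)|\le\delta\tau$. This also holds where $\hat G=0$, since $G^*=0$ there. Thus $\|UQ^*-Q^*\|\le\delta\tau$, and the claim follows because $U$ is a $\gamma$-contraction. □

Accuracy $e$ therefore permits a temperature of order $e/(\delta H)$, at which an error of $e$ amounts to only about $\delta H$ units. It remains to control the second term of (5). Algorithm 1 does so by starting with a short horizon and doubling it.

---

**Algorithm 1** Annealed rollouts. Each assignment to $Q$ in the inner loop is one round of a scheme.

**Input:** generative model, report $\hat G$, state $s_0$, parameters $H,\delta,\epsilon$

1. $K\leftarrow\lceil\delta H\rceil$; $\;\eta\leftarrow\epsilon/(480KH)$; $\;Q\leftarrow0$; $\;e\leftarrow H$
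2. **while** $e>\epsilon/2$ **do**
   - $W\leftarrow Q$; $\;\tau\leftarrow e/(8K)$; define $c$ by (7)
   - **for** $j=1,\dots,\lceil\log_2(8H)\rceil$, with $\lambda_j=1-2^{-j}$, **repeat** $112K$ times:
     - let $\pi(a|s)$ be proportional to $\exp(Q(s,a)/\tau)$
     - $Q\leftarrow$ the action values of $\pi$, within $\eta$, for discount $\lambda_j\gamma$ and payoff $(1-\lambda_j)W(s,a)+\lambda_jr+\lambda_j\gamma\big(\tau\mathcal H_\pi(s')-c(s')\big)$
   - $e\leftarrow e/2$
3. **return** $\arg\max_aQ(s_0,a)$

---

**Theorem 6.** *For all $\delta,\epsilon\in(0,1]$,*

$$C(H,\delta,\epsilon)\le\exp\!\Big(O\big((1+\delta H)\log H\,\log^2(H/\epsilon)\big)\Big).$$

*Proof.* Consider any valid sequence. We show that $\|Q-Q^*\|\le e$ whenever the condition of the while loop is tested. This is true initially. Assume it at the start of a pass. By Lemma 5,

$$\|Q_\tau-Q^*\|\le e/8,\qquad\|W-Q_\tau\|\le9e/8.$$

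Also $\tau\le e/8$ and $\eta\le\tau/(30H)$.

*The anchored operators.* For $j\ge0$, let $T_jQ=(1-\lambda_j)W+\lambda_jUQ$. This operator has the form required by Lemma 4, with $\beta_j=\lambda_j\gamma$ and $1-\beta_j\ge\max\{2^{-j},1/H\}$. The target of each round in stage $j$ is the soft improvement (4) for $T_j$. Let $Q_j^\circ$ be the fixed point of $T_j$. From

$$Q_j^\circ-Q_\tau=(1-\lambda_j)(W-Q_\tau)+\lambda_j(UQ_j^\circ-UQ_\tau)$$

we obtain

$$\|Q_j^\circ-Q_\tau\|\le\frac{2^{-j}}{1-\beta_j}\cdot\frac{9e}8\le\min\{1,2^{-j}H\}\cdot\frac{9e}8.\tag{8}$$

We prove by induction that, after stage $j$,

$$\|Q-Q_j^\circ\|\le\tau\qquad\text{and}\qquad Q\le T_jQ+2\eta.\tag{9}$$

For $j=0$ this holds because $Q=W=T_0Q=Q_0^\circ$.

*The start of stage $j$.* By (8) and the induction hypothesis, $\|Q-Q_\tau\|\le\tau+9e/8$. Hence both $\|Q-Q_j^\circ\|$ and $\|UQ-W\|$ are at most $\tau+9e/4\le3e$. Since $T_jQ-T_{j-1}Q=2^{-j}(UQ-W)$,

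$$Q-T_jQ\le2\eta+3e\,2^{-j}.$$

The error (5), measured for $T_j$, is therefore at most $(3e+2H\eta+3e)/\tau\le7e/\tau=56K$.

*One round.* Let $\kappa=\kappa(Q)$ and $\|Q'-NQ\|\le\eta$. By Lemma 4, $Q'\le T_jQ'+2\eta$ and

$$\kappa(Q')\le\kappa-1+\exp(-\kappa)+\frac{3H\eta}{\tau}\le\kappa-0.9+\exp(-\kappa)\le\max\{\kappa-\tfrac12,\tfrac12\}.$$

The last step uses $\exp(-\kappa)<0.4$ for $\kappa\ge1$, and monotonicity of $\kappa+\exp(-\kappa)$ for $\kappa\le1$. After $112K$ rounds the error is at most $1/2$. This proves (9).

*The end of the pass.* In the last stage $2^{-j}H\le1/8$, so

$$\|Q-Q^*\|\le\tau+\frac{9e}{64}+\frac e8\le\frac e2.$$

Thus the final estimate is within $\epsilon/2$ of $Q^*$, and its greedy action succeeds.

Since $\|W\|\le2H$ and $0\le\tau\mathcal H_\pi,\,c\le\tau\ln2$, all payoffs are bounded by $4H$. There are $D=O(K\log H\log(H/\epsilon))$ rounds, and $DH/\eta$ is polynomial in $H/\epsilon$. Lemma 2 gives the bound. □

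The argument extends to more actions if the report lists the gaps without saying which action has which.

**Corollary 7.** *Suppose there are $A\ge2$ actions. Let the report at each state be an unordered list $\hat g_1,\dots,\hat g_A$ such that $\hat g_i\le g_i\le(1+\delta)\hat g_i$ for some ordering $g_1,\dots,g_A$ of the gaps. Then, for $\epsilon\le1$, it suffices to make $\exp\big(O((1+\delta H\ln A)\log H\log^2(AH/\epsilon))\big)$ queries.*

*Proof.* In (7), take $c(s)=\tau\ln\sum_ie^{-\hat g_i/\tau}$. This lies in $[0,\tau\ln A]$, because some $\hat g_i$ is zero. Let $p_i\propto e^{-\hat g_i/\tau}$, with entropy $\mathcal H(p)$. By monotonicity and convexity of the soft maximum,

$$0\le c(s)-(\Lambda Q^*-V^*)(s)\le\delta\sum_ip_i\hat g_i=\delta\big(\tau\mathcal H(p)-c(s)\big)\le\delta\tau\ln A.$$

So Lemma 5 holds with an extra factor $\ln A$. The proof of Theorem 6 then applies with $K=\lceil\delta H\ln A\rceil$ and payoffs bounded by $4AH$. □

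### 4.4 The Limits of Approximate Importance

We now show that the exponent $\delta H$ is necessary. Each state carries a hidden *credit*, which will be its optimal value. Action 0 pays $0$ and action 1 pays $-1$, so action 0 always looks better. With probability $q=\delta/4$, however, a state is secretly *flipped*. Table 2 gives the change $\Delta$ in credit, before discounting.

Table 2: Change in credit

| | action 0 | action 1 | optimal action | importance |
|---|---|---|---|---|
| ordinary | $0$ | $-\delta$ | 0 | $1+\delta$ |
| flipped | $-1$ | $+1$ | 1 | $1$ |

In both rows the larger value of reward plus $\Delta$ is zero, and the report $1$ is $\delta$-accurate. An agent that sees the flips gains credit. An agent that does not see them loses credit under either action. Indeed, using $2^{-\delta}\le1-\delta/2$,

$$\begin{aligned}\mathbf E\{2^\Delta\mid a=0\}&=1-q/2=1-\delta/8,\\ \mathbf E\{2^\Delta\mid a=1\}&\le(1-q)(1-\delta/2)+2q\le1-\delta/8.\end{aligned}\tag{10}$$

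**Theorem 8.** *If $\delta H\ge45$ and $\epsilon\le\delta H/25$, then $C(H,\delta,\epsilon)\ge\frac13\,2^{\delta H/40}$. The bound holds even for MDPs with deterministic transitions and rewards.*

*Proof.* Fix a planner that makes at most $n$ queries, and put $J=\delta H/10$. The hypothesis gives $J\ge4$ and $J+1\le\delta(H-1)/8$.

We draw a random deterministic MDP, a binary tree whose nodes are named by action sequences. At the root, both actions pay $0$. A uniformly random action $a^*$ leads to credit $J/2$, and the other leads to credit $0$. A non-root node with credit $x$ follows the first applicable rule.

1. If $x\ge J$ or the node has depth $n$, it is absorbing, and its two actions pay $x/H$ and $x/H-1$.
2. If $x<1$, the actions pay $0$ and $-1$, and both children have credit $x/\gamma$.
3. Otherwise, the actions pay $0$ and $-1$, and the node is flipped independently with probability $q$. Its children have credits $(x+\Delta)/\gamma$, as in Table 2.

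All credits lie in $[0,(J+1)/\gamma]\subseteq[0,H]$, so all rewards lie in $[-1,1]$. Below the root, the credits satisfy the Bellman optimality equation and hence equal $V^*$. Every non-root importance is $1$ or $1+\delta$, and we report $1$. The root has importance $\gamma J/2>\epsilon$, which we report exactly. The planner must therefore output $a^*$.

Fix an action sequence. Let $x_1,x_2,\dots$ be the credits along it, held constant after absorption. Under rule 3,

$$x_{t+1}=x_t+\Delta+\frac{x_t+\Delta}{H-1}\le x_t+\Delta+\frac\delta8.$$

By (10), $\mathbf E\{2^{x_{t+1}}\mid x_t\}\le(1-\delta/8)2^{\delta/8}2^{x_t}\le2^{x_t}$. Under rule 2, $2^{x_{t+1}}\le4$. Therefore $\mathbf E\{2^{x_t}\}\le2^{J/2}+4(t-1)\le t\,2^{J/2}$, and Markov's inequality gives

$$\Pr\{x_t\ge J\}\le n\,2^{-J/2}\qquad(t\le n).\tag{11}$$

Now fix the planner's coins, and run it with the answers it would receive if no node were absorbing. This run is independent of the random MDP. It queries at most $n$ fixed nodes, all of depth less than $n$, and its output equals $a^*$ with probability $1/2$. The real run is identical unless the credit reaches $J$ on the path to one of these nodes. By (11), the planner succeeds with probability at most $1/2+n^22^{-J/2}$. Success probability $2/3$ thus requires $n\ge2^{J/4}/\sqrt6$. □

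For $\epsilon<1$, the proof also works with initial credit $1/\gamma$ in place of $J/2$. Planning then remains this hard even though *every* state is known to have importance between $1$ and $1+\delta$.

With random transitions the credit can vanish exactly, and the bound strengthens as $\epsilon$ decreases.

**Theorem 9.** *If $\epsilon\le\delta H/1024$, then*

$$C(H,\delta,\epsilon)\ge\frac16\left(\frac{\delta H}{256\,\epsilon}\right)^{\delta H/19}.$$

*Proof.* Put

$$m=\log_4\frac{\delta H}{256\epsilon}\ge1,\qquad L=\lceil mH\rceil,\qquad j_0=\lceil\delta L/16\rceil\le L,\qquad u_t=\frac H{2L}\,\gamma^{L+1-t}.$$

The *type* of a non-root state consists of a level $t\in\{1,\dots,L+1\}$, an integer $j$ with $0\le j<j_0+t$, and a flip bit. On arrival the bit is set with probability $q$. At the root both actions pay $0$ and lead to level 1. A uniformly random action $a^*$ leads to $j=j_0$, and the other leads to $j=0$.

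At level $t\le L$, the actions pay $0$ and $-u_t$, and lead to level $t+1$. If $j=0$, it stays $0$. If $j\ge1$, it changes as in Table 2, except that the entry $-\delta$ now means $-1$ with probability $\delta$ and $0$ otherwise. At level $L+1$ the type never changes, and both actions pay $ju_{L+1}/H=j/(2L)\le1$.

Since $\gamma u_{t+1}=u_t$, the Bellman equation gives $V^*=ju_t$. We report $u_t$ at level $t\le L$, zero at level $L+1$, and the exact importance at the root. These reports are $\delta$-accurate. From $\gamma^H\ge1/4$ and $L+1\le(m+1)H$, the root has importance

$$j_0u_0\ge\frac{\delta H}{32}\,4^{-(m+1)}=2\epsilon.$$

The rounding preserves (10). Along any fixed action sequence, the expectation of $2^j\,\mathbf 1\{j\ge1\}$ therefore shrinks by a factor $1-\delta/8$ per level. Consequently,

$$\Pr\{j\ge1\text{ at level }L+1\}\le2^{j_0-1}e^{-\delta L/8}\le e^{-\delta L/13}.\tag{12}$$

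To hide the types, make $\nu$ copies of each and permute all their names uniformly at random. A transition draws the next type and then a uniform copy of it. In $n$ queries, some copy is returned twice with probability at most $n^2/\nu$. Up to this event, the interaction can be coupled with one in which every query returns a fresh name, independent of all types.

In the latter interaction, fix the names and the planner's coins, and run the planner as if all rewards at level $L+1$ were zero. All other rewards and reports depend only on the level and the action. So this run explores a fixed tree with at most $n$ non-root nodes, and its output is independent of $a^*$. By (12), the real run differs from it with probability at most $ne^{-\delta L/13}$. Hence

$$\tfrac23\le\tfrac12+ne^{-\delta L/13}+n^2/\nu.$$

Let $\nu\to\infty$, and use $L\ge mH$ and $13\ln4<19$. □

In particular, no bound polynomial in $H/\epsilon$ is possible once $\delta H\to\infty$, however slowly. Theorems 3, 6 and 8 together locate the transition.

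**Corollary 10.** *Let $\delta=H^{-\alpha}$ and $\epsilon=H^{-p}$ for constants $\alpha,p\ge0$. As $H\to\infty$,*

$$C(H,\delta,\epsilon)=\begin{cases}H^{O(1)}&\text{if }\alpha>1,\\ \exp(O(\log^3H))&\text{if }\alpha=1,\\ \exp\big(H^{1-\alpha+o(1)}\big)&\text{if }\alpha<1.\end{cases}$$

It is essential that the error is relative. With additive error, improving on random rollouts by more than a constant factor already has exponential cost.

**Corollary 11.** *Suppose only that $\|\hat G-G^*\|\le\xi\le1$, and let $H\ge45$. If $\xi H\le\epsilon\le H$, a number of queries polynomial in $H$ and $1/\epsilon$ suffices. If $\epsilon\le\xi H/25$, at least $\frac13\,2^{H/40}$ queries are needed.*

*Proof.* By (1), the rollouts of Proposition 1 have bias at most $\gamma\xi H/2\le\gamma\epsilon/2$. Estimating their means within $\epsilon/(2H)$ proves the first claim. For the second, take the MDPs of Theorem 8 with $\delta=1$, and multiply all rewards and reports by $\xi$. □

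## 5 Future Work and Conclusions

Several questions remain. The exponents of Theorems 6 and 9 differ by logarithmic factors. In particular, at $\delta=1/H$ we have only a quasi-polynomial algorithm, and we do not know whether $(H/\epsilon)^{O(1+\delta H)}$ queries always suffice. Our algorithms for approximate importance restart the simulator at states already seen, and it would be useful to know what is possible without such restarts. Finally, a report learned from data would be accurate on most states rather than all of them, and our analysis does not cover that case.

We have asked whether state importance, introduced as a weight on labelled examples, can replace the labels. With a generative model it can, at a price set by its relative error. Up to logarithmic factors in the exponent, knowing every importance within a factor $1+\delta$ turns a search of depth $H$ into a search of depth $\delta H$, and no planner can do better.
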